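\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathbf{X}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Fhat}{\hat{\mathbf{F}}}
\newcommand{\res}{\mathbf{r}}
\newcommand{\rhat}{\hat{\mathbf{r}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\boost}{$L_2$Boosting}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}

\title{Counting the steps of \boost{} along its whole path}
\author{Claude}
\date{Autonomous unpublished manuscript}

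\begin{document}
\maketitle

\begin{abstract}
Ehrlinger and Ishwaran found a closed form for the number of steps that
\boost{} spends on a single coordinate. We extend their formula to the whole
solution path, for any standardized design, any number of active variables and
any learning rate $0<\nu<1$. When the largest gradient-correlation has been
brought down to $\lambda$, the formula gives the number of steps taken with an
error of at most $4\Gamma\|\y\|^2/\lambda^2$, and the predictor is within
$\Gamma\nu\|\y\|$ of the infinitesimal forward stagewise path. Here
$\Gamma=\min\{7\Delta^{-1/2},\nu^{-1/2}\}$, and $\Delta$ is the smallest nonzero
principal minor of the correlation matrix. Thus a count of order $1/\nu$ is
determined up to an error that stays bounded as $\nu\to0$, and the dimension
enters only through $\Delta$. For $\nu,\delta\le1/2$, both bounds are optimal up
to absolute constants in the worst case over designs with $\Delta\ge\delta$. For
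fixed data we also find, up to a bounded number of steps, when a variable that
enters alone is first selected as $\nu\to0$, and how often each member of a
linearly independent active set is selected while $\lambda$ stays bounded away
from zero.
\end{abstract}

\section{Introduction}\label{S:intro}

Suppose that a response $\y\in\RR^n$ is to be predicted from the columns of an
$n\times p$ design matrix $\X=[\X_1,\ldots,\X_p]$. The boosting method of
\citet{Friedman} builds a predictor by many small corrections. Under $L_2$-loss,
each correction regresses the current residual on the best single column and
keeps a fraction $\nu$ of the fit. This procedure is \boost{} \citep{Buhlmann},
a damped form of matching pursuit \citep{MZ}.

Throughout, the data are centered, $\|\X_j\|=1$ for every $j$, $\X^T\y\ne0$ and
$0<\nu<1$. Nothing is assumed about $n$, $p$ or the rank of $\X$. We absorb signs
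by working with the set of \emph{directions} $\cD=\{\pm\X_1,\ldots,\pm\X_p\}$.
If $\F_m$ is the predictor after $m$ steps and $\res_m=\y-\F_m$, then
$a^T\res_m$ is the \emph{gradient-correlation} of $a\in\cD$.
Algorithm~\ref{A:boost} states the procedure. Ties may be broken in any way.

\begin{algorithm}[ht]
\caption{\boost}\label{A:boost}
\begin{algorithmic}[1]
\STATE $\F_0=\mathbf 0$
\FOR{$m=0,1,2,\ldots$}
\STATE choose $a_m\in\cD$ attaining $\rho_m=\max_{a\in\cD}a^T\res_m$
\STATE $\F_{m+1}=\F_m+\nu\rho_ma_m$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since the method is tuned through its number of steps, one would like to know how
many steps separate the events on its path. The main theorem of \citet{EI}, their
Theorem~2, answers this for a descent along one coordinate $k$. Write
$R_{j,k}=\X_j^T\X_k$, and let $d_{j,k}$ be the ratio of the gradient-correlations
of $\X_j$ and $\X_k$ when the descent begins. Then $j$ overtakes $k$ after
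\begin{equation}\label{EI.formula}
m_{j,k}=\biggl\lfloor1+\frac{\log|d_{j,k}-R_{j,k}|
-\log(1-R_{j,k}\sgn(d_{j,k}-R_{j,k}))}{\log(1-\nu)}\biggr\rfloor
\end{equation}
steps. For small $\nu$, however, the algorithm cycles among several variables
once the first descent is over, and \eqref{EI.formula} then typically accounts
for only a step or two. Ehrlinger and Ishwaran obtained an analogous count for two
cycling variables in a simplified algorithm, in which the variables alternate and
keep equal absolute gradient-correlations. For larger active sets they refer to
an analysis that prescribes the order of selection and alters the step sizes.

More is known about the infinitesimal procedure. \citet{Efron} and \citet{HTTW}
described the piecewise linear path $\mathrm{FS}_0$ associated with forward
stagewise regression $\mathrm{FS}_\eps$ as $\eps\to0$, and recent work such as
\citet{SLL} takes this path as its model of boosting. For positive $\nu$,
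\citet{FGM} identified \boost{} as a subgradient method for the largest absolute
gradient-correlation. Their convergence rates, like those of \citet{SR}, bound
the number of steps from above only. Two kinds of general result compare such a
method with its continuous limit. Monotonicity arguments give an error of the
order of the square root of the step size; see, for example, \citet{Donchev}. For
piecewise linear convex functions, \citet{STGa,STGb} obtain bounds that are linear
in the size of a perturbation, with a system-dependent constant produced by
induction on the dimension. Related results are the Lipschitz bounds for
polyhedral sweeping processes \citep{Krejci,KV} and the boundedness theorems for
perceptron-type iterations \citep{BL,Harks}. In view of this work, an $O(\nu)$
error in the predictor is to be expected for a fixed design. We know of no earlier
result that gives the correct size of that error, or that extends
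\eqref{EI.formula} to the cycling stages of the unmodified algorithm.

\subsection{Outline and contributions}

Section~\ref{S:descent} gives a closed form for the number of steps along the
whole path and bounds its error (Theorem~\ref{T:main}). The same theorem places
the predictor within $7\nu\|\y\|/\sqrt\Delta$ of $\mathrm{FS}_0$, where $\Delta$
is the smallest nonzero principal minor of $\X^T\X$. Neither bound depends
further on $n$, $p$ or the number of times the active set changes.
Section~\ref{S:cycling} applies the theorem to cycling among any number of
variables. It locates the first selection of a variable that enters alone
(Theorem~\ref{T:entry}) and finds the selection counts within a linearly
independent active set (Theorem~\ref{T:cycle}). Section~\ref{S:sharp} shows that
cycling can itself keep variables out of the model, and uses this to prove that
Theorem~\ref{T:main} is optimal in the worst case up to absolute constants
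(Theorem~\ref{T:sharp}). The proofs are collected in the supplementary material
at the end of the paper.

\section{Descent along several directions}\label{S:descent}

Two consequences of Algorithm~\ref{A:boost} will be used repeatedly:
\begin{equation}\label{basic}
\rho_{m+1}\ge(1-\nu)\rho_m,\qquad
\|\res_m\|^2-\|\res_{m+1}\|^2=\nu(2-\nu)\rho_m^2 .
\end{equation}
They show that $\rho_m$ is positive and tends to zero. It need not be monotone,
so we measure progress by its running minimum.

\begin{definition}
The \emph{level} after $m$ steps is $\lambda_m=\min_{0\le i\le m}\rho_i$.
\end{definition}

\subsection{Stages and knots}

We index the $\mathrm{FS}_0$ path by level as well. Its residual
$\rhat(\lambda)$ is defined for decreasing $\lambda$, one stage at a time.

\begin{definition}\label{D:path}
Set $\mu_0=\rho_0$ and $\rhat(\mu_0)=\y$. If $\mu_{k-1}>0$, let
$\cT_k=\{a\in\cD:a^T\rhat(\mu_{k-1})=\mu_{k-1}\}$ be the set of tied directions,
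and let $u_k$ be the point of $\conv\cT_k$ nearest to the origin. Put
\[
q_k=\|u_k\|^{-2},\qquad z_k=q_ku_k,\qquad \cA_k=\{a\in\cT_k:a^Tz_k=1\}.
\]
We call $\cA_k$ the \emph{active set} of stage $k$. The stage ends at the
\emph{knot}
\begin{equation}\label{knot}
\mu_k=\max_{a\in\cD:\,a^Tz_k<1}
\frac{a^T\rhat(\mu_{k-1})-\mu_{k-1}a^Tz_k}{1-a^Tz_k},
\end{equation}
and for $\mu_k\le\lambda\le\mu_{k-1}$ we set
$\rhat(\lambda)=\rhat(\mu_{k-1})-(\mu_{k-1}-\lambda)z_k$ and
$\Fhat(\lambda)=\y-\rhat(\lambda)$.
\end{definition}

This is the path of \citet{Efron} and \citet[Section~3]{HTTW}, and it does not
involve $\nu$. It has finitely many knots $\mu_0>\cdots>\mu_K=0$
(Lemma~\ref{L:path}). If the members of $\cA_k$ are linearly independent, with
Gram matrix $G_k$, then
\begin{equation}\label{weights}
q_k=\one^TG_k^{-1}\one,\qquad u_k=\sum_{a\in\cA_k}w_aa,\qquad
(w_a)_{a\in\cA_k}=G_k^{-1}\one/q_k .
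\end{equation}

\subsection{The number of steps}

During a descent along one coordinate, each step multiplies the level by $1-\nu$.
We will see that in stage $k$ the same reduction takes about $q_k$ steps. Adding
over stages leads to the closed form
\begin{equation}\label{M.def}
M(\lambda)=\frac{1}{\log(1-\nu)}
\Biggl[\sum_{i=1}^{k-1}q_i\log\frac{\mu_i}{\mu_{i-1}}
+q_k\log\frac{\lambda}{\mu_{k-1}}\Biggr],
\qquad \mu_k<\lambda\le\mu_{k-1}.
\end{equation}
Its accuracy is governed by $\Delta$, the smallest Gram determinant of a linearly
independent set of columns. Adjoining a unit vector cannot increase a Gram
determinant. Hence $0<\Delta\le1$, and $\Delta=\det(\X^T\X)$ when $\X$ has full
column rank.

\begin{theorem}\label{T:main}
Let $\Gamma=\min\{7\Delta^{-1/2},\nu^{-1/2}\}$. For every $m\ge0$,
\begin{align}
|m-M(\lambda_m)|&\le4\Gamma\,\|\y\|^2/\lambda_m^2,\label{count.bound}\\
\|\F_m-\Fhat(\lambda_m)\|&\le\Gamma\nu\,\|\y\|.\label{path.bound}
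\end{align}
For $m\ge1$, \eqref{path.bound} also holds with $\Fhat(\lambda)$ in place of
$\Fhat(\lambda_m)$, for any $\lambda\in[\lambda_m,\lambda_{m-1}]$.
\end{theorem}

The part $\nu^{-1/2}$ of \eqref{path.bound} is the usual monotonicity estimate.
The new parts are the determinant bound and the count \eqref{count.bound}. They
come from comparing the two paths at equal levels, which treats $\mathrm{FS}_0$ as
a sweeping process in the sense of \citet{Moreau}. The difference between the
paths is then controlled by a Lyapunov function adapted from \citet{Krejci}, with
a separate tolerance for each variable. An energy inequality for these tolerances
removes the dimension from the bound.

\begin{remark}
Suppose that $\cT_1$ consists of one direction $\pm\X_k$ and that $\mu_1>0$. Then
$q_1=1$, and \eqref{knot} becomes
\[
\frac{\mu_1}{\mu_0}=\max_{j:\,|R_{j,k}|<1}
\frac{|d_{j,k}-R_{j,k}|}{1-R_{j,k}\sgn(d_{j,k}-R_{j,k})}.
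\]
Thus $\lfloor1+M(\mu_1)\rfloor=\min_jm_{j,k}$, so that \eqref{EI.formula}
corresponds to the first term of \eqref{M.def}. In this stage $m=M(\lambda_m)$
exactly.
\end{remark}

\begin{remark}\label{R:local}
For a given $m$, the minor $\Delta$ may be computed from the columns in use,
namely those occurring in $a_0,\ldots,a_{m-1}$ or in some $\cA_k$ with
$\mu_{k-1}>\lambda_m$. If there are $s$ such columns and their pairwise
correlations are at most $1/(2s)$ in absolute value, the bounds hold with
$\Gamma=8$, whatever the size of $p$.
\end{remark}

\begin{remark}\label{R:FS}
The argument also covers $\mathrm{FS}_\eps$, whose update is
$\F_{m+1}=\F_m+\eps a_m$. In that case
$\|\F_m-\Fhat(\lambda_m)\|\le(1+\sqrt2)\,\eps\,
(\operatorname{rank}(\X)/\Delta)^{1/2}$ for every $m$.
\end{remark}

\section{Cycling among any number of variables}\label{S:cycling}

Even two variables need not alternate. Let $a$ and $a'$ have correlation
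$R\in(0,1)$, let both have gradient-correlation $1$, and suppose that no other
variable competes. After a step along $a$ and a step along $a'$, their
gradient-correlations are
\[
1-\nu-\nu R+\nu^2R^2\qquad\mbox{and}\qquad1-\nu-\nu R+\nu^2R .
\]
The selections therefore begin $a,a',a'$ for every $\nu$. The results below make
no assumption about the order of selection. In this section the data are fixed,
and constants may depend on them.

\subsection{When a new variable is selected}

\begin{definition}
A direction $a\notin\cA_k$ \emph{enters alone} at the knot $\mu_k$, where
$1\le k<K$, if $\cT_{k+1}=\cA_k\cup\{a\}$ and $|a^T\rhat(\lambda)|<\lambda$ for
all $\lambda\in(\mu_k,\mu_0]$.
\end{definition}

\begin{theorem}\label{T:entry}
Suppose that $a$ enters alone at $\mu_k$. Let $S=\inf\{m:a_m=\pm a\}$ be the
number of steps taken before its variable is first selected. Then, as $\nu\to0$,
\[
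S=\sum_{i=1}^kq_i\,\frac{\log(\mu_i/\mu_{i-1})}{\log(1-\nu)}+O(1).
\]
\end{theorem}

The earlier stages are unrestricted. Their active sets may have any size, and
variables may leave them and return. For a stage with two active directions of
correlation $R$, \eqref{weights} gives $q_i=2/(1+R)$. To leading order this agrees
with Theorem~8 of \citet{EI} for their simplified algorithm.

\subsection{How often each variable is selected}

\citet{EI} observed that, among three or more cycling variables, some are chosen
more often than others and the order has no evident pattern. The counts are
nevertheless determined up to a bounded error, in every window of steps.

\begin{theorem}\label{T:cycle}
Suppose that $\cA_k$ is linearly independent. Define $w_a$ by \eqref{weights},
with $w_a=0$ for $a\notin\cA_k$, and fix $\lambda_*>0$. There is a constant
$C=C(\X,\y,\lambda_*)$ such that, for every $\nu$, every set $I$ of consecutive
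indices $m$ with $\max\{\mu_k,\lambda_*\}\le\lambda_m\le\mu_{k-1}$, and every
$a\in\cD$,
\[
\bigl|\#\{m\in I:a_m=a\}-w_a|I|\bigr|\le C .
\]
\end{theorem}

As an illustration, let three directions be active, the first two with
correlation $R\in(-1,1)$ and the third orthogonal to both. They are selected in
the proportions $1:1:1+R$. When $R$ is irrational, no periodic order has these
proportions.

\section{Cycling can repress variables in correlated designs}\label{S:sharp}

In the terminology of \citet{EI}, a variable is repressed when its correlation
with the current direction keeps it from being selected. Cycling has an effect of
the same kind. The larger of two alternating gradient-correlations exceeds their
average, so a variable that follows the average is passed over, although
$\mathrm{FS}_0$ may give it full weight.

\subsection{An example with four variables}\label{S:example}

Let $0<\nu\le\alpha\le1/2$, and put
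\[
h=\sqrt{1-\nu},\qquad \sigma=\sqrt{\alpha(2-\alpha)/2},\qquad t=\alpha/\sigma .
\]
Take centered orthonormal vectors $\X_1,\X_2,v,v'$, and define
\begin{equation}\label{example}
\begin{gathered}
\X_3,\X_4=\tfrac12(1-\alpha)(\X_1+\X_2)+\sigma v\pm v'/\sqrt2,\\
z=\X_1+\X_2+tv,\qquad \y=hz+(1-h)\X_1 .
\end{gathered}
\end{equation}
The four columns have unit length and $\Delta=\alpha(2-\alpha)$. After a short
first stage, $\mathrm{FS}_0$ moves along $z$ and gives them equal weights.
\boost{} instead alternates between $\X_1$ and $\X_2$ for at least $1/(9\alpha)$
steps, and so moves away from that path. A fifth variable correlated with $v$
turns this displacement into an error in the count. These examples show that
Theorem~\ref{T:main} has the right dependence on $\nu$, $\Delta$ and
$\|\y\|/\lambda_m$ simultaneously.

\begin{theorem}\label{T:sharp}
Let $\nu,\delta\in(0,1/2]$ and $\Gamma_0=\min\{\delta^{-1/2},\nu^{-1/2}\}$. The
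following hold however ties are broken.
\begin{enumerate}
\item[(a)] There are data with $p=4$ and $\det(\X^T\X)\ge\delta$, and a step $m$,
such that
\[
\min_{0\le\lambda\le\mu_0}\|\F_m-\Fhat(\lambda)\|\ge\Gamma_0\nu\|\y\|/24 .
\]
\item[(b)] For every integer $N\ge1$ there are data with $p\le5N$ and
$\det(\X^T\X)\ge\delta$, and a step $m$, such that
$N\le\|\y\|^2/\lambda_m^2\le20N$ and
\[
m-M(\lambda_m)\ge\frac{\Gamma_0}{1600}\,\frac{\|\y\|^2}{\lambda_m^2}.
\]
\end{enumerate}
\end{theorem}

\section{Discussion}

The logarithmic formula \eqref{EI.formula} remains useful after cycling begins.
Each stage contributes a term of the same form, multiplied by $q_k$, and at a
given level the total error is bounded independently of $\nu$. Unlike
\eqref{EI.formula}, the extended formula does not give the exact integer.
Theorems~\ref{T:main} and~\ref{T:sharp} determine how far from it the count can
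be. They also show that, for $\nu,\delta\le1/2$, the worst distance from \boost{}
to $\mathrm{FS}_0$ over designs with $\Delta\ge\delta$ is of exact order
$\|\y\|\min\{\nu/\sqrt\delta,\sqrt\nu\}$. The change from square-root to
first-order accuracy occurs when $\nu$ is comparable to $\delta$.

These are worst-case statements. If many columns are in use, $\Delta$ can be
exponentially small although the design is well conditioned, and the bounds may
then be pessimistic. We do not know whether a first-order bound free of the
dimension holds in terms of the condition number alone.

\appendix
\section{Supplementary material: proofs}

\subsection{Two lemmas}

The first lemma records standard properties of the path. Write $q(\lambda)=q_k$
and $z(\lambda)=z_k$ for $\mu_k<\lambda\le\mu_{k-1}$, so that
$\|z(\lambda)\|^2=q(\lambda)$.

\begin{lemma}\label{L:path}
Definition~\ref{D:path} produces finitely many knots $\mu_0>\cdots>\mu_K=0$, and
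$u_k\in\conv\cA_k$. For $\lambda\in[\mu_k,\mu_{k-1}]$ and $a\in\cD$ we have
$a^T\rhat(\lambda)\le\lambda$, with equality if $a\in\cA_k$. Moreover, with the
derivative taken between knots,
\begin{equation}\label{energy}
\frac{d}{d\lambda}\|\rhat(\lambda)\|^2=2\lambda q(\lambda),\qquad
\int_0^{\mu_0}\lambda q(\lambda)\,d\lambda\le\frac{\|\y\|^2}{2}.
\end{equation}
\end{lemma}

\begin{proof}
Assume inductively that $\max_aa^T\rhat(\mu_{k-1})=\mu_{k-1}>0$. Then
$u_k^T\rhat(\mu_{k-1})=\mu_{k-1}$, so $u_k\ne0$. The nearest-point property says
that $a^Tz_k\ge1$ on $\cT_k$. Since $u_k^Tz_k=1$, any convex representation of
$u_k$ over $\cT_k$ is supported on $\cA_k$.

A direction with $a^Tz_k<1$ is not in $\cT_k$, so its ratio in \eqref{knot} is
less than $\mu_{k-1}$. The negative of an active direction has ratio $0$. Hence
$0\le\mu_k<\mu_{k-1}$. As $\lambda$ decreases, the gap
$\lambda-a^T\rhat(\lambda)$ stays zero for $a\in\cA_k$ and does not decrease if
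$a^Tz_k\ge1$. If $a^Tz_k<1$, it first vanishes at the ratio in \eqref{knot}. This
proves the inequalities and continues the induction.

If $\mu_k>0$, then $\cT_{k+1}$ contains $\cA_k$ and a direction with
$a^Tu_k<\|u_k\|^2$. Moving from $u_k$ towards this direction reduces the norm, so
$\|u_{k+1}\|<\|u_k\|$. No set $\cT_k$ can therefore recur, and the recursion ends.
Finally, $z_k^T\rhat(\lambda)=q_k\lambda$ in stage $k$, which gives
\eqref{energy}.
\end{proof}

The next proof uses the Lyapunov function and the recursion by which
\citet{Krejci} proves Lipschitz continuity of the polyhedral play operator; see
also \citet{KV}. We let the constants depend on the subspace and the tolerances on
the direction, and we solve the recursion in terms of Gram determinants.

\begin{lemma}\label{L:drift}
Let $\cD$ be a finite set of unit vectors, with tolerances $\eps_a\ge0$. Let
$e(s)$ be a continuous piecewise linear curve with $e(0)=0$. Suppose that, for
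almost every $s$, $-e'(s)$ is a nonnegative combination of vectors $a\in\cD$ with
$a^Te(s)\ge-\eps_a$. Then
\begin{equation}\label{drift}
\sup_s\|e(s)\|\le(1+\sqrt2)\max_{b_1,\ldots,b_d}
\Biggl(\frac1{D_d}\sum_{i=1}^d\eps_{b_i}^2\sqrt{D_{i-1}}\Biggr)^{1/2}.
\end{equation}
The maximum is over linearly independent sequences in $\cD$, $D_i$ is the Gram
determinant of $b_1,\ldots,b_i$, and $D_0=1$.
\end{lemma}

\begin{proof}
The bound is continuous in the tolerances. By enlarging them slightly we may
assume that the hypothesis holds with $a^Te(s)>-\eps_a$.

For an independent sequence write $\eps_i=\eps_{b_i}$. The squared distance of
$b_i$ from the span of its predecessors is $D_i/D_{i-1}$, and its projection on
that span has length $c_i=(1-D_i/D_{i-1})^{1/2}$. Define $H_i\ge0$ by
\begin{equation}\label{recursion}
H_0=0,\qquad H_i^2=H_{i-1}^2+\frac{(\eps_i+c_iH_{i-1})^2}{1-c_i^2}.
\end{equation}
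For a subspace $W$ spanned by members of $\cD$, let $H_W$ be the largest final
value of \eqref{recursion} over ordered bases of $W$ drawn from $\cD$, and let
$H_{\{0\}}=0$. Let $P_W$ be the orthogonal projection on $W$, put $Q_W=I-P_W$, and
set
\[
\Psi(x)=\max_W\bigl\{\|Q_Wx\|^2+H_W^2\bigr\}.
\]

We claim that if $W$ attains this maximum at $x$ and $a^Tx>-\eps_a$, then
$a^TQ_Wx\ge0$. This is clear for $a\in W$. Otherwise let $W'$ be the span of $W$
and $a$, and put $L=\eps_a+\|P_Wa\|H_W$. Comparing $W$ with $\{0\}$ gives
$\|P_Wx\|\le H_W$, and hence $a^TQ_Wx>-L$. Comparing $W$ with $W'$ gives
\[
\frac{(a^TQ_Wx)^2}{\|Q_Wa\|^2}=\|Q_Wx\|^2-\|Q_{W'}x\|^2
\ge H_{W'}^2-H_W^2\ge\frac{L^2}{\|Q_Wa\|^2},
\]
where the last inequality follows by appending $a$ to a maximizing basis of $W$.
Thus $|a^TQ_Wx|\ge L$, so $a^TQ_Wx\ge L$, and the claim holds.

The function $\Psi(e(s))$ is locally Lipschitz. Wherever it and $e$ are both
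differentiable, its derivative equals $2e'(s)^TQ_We(s)$ for any maximizing $W$.
By the claim this is nonpositive almost everywhere. Therefore
\[
\|e(s)\|^2\le\Psi(e(s))\le\Psi(0)=\max_WH_W^2 .
\]

It remains to solve \eqref{recursion}. In terms of $V_i=H_i\sqrt{D_i}$ it reads
\[
V_i^2=\bigl(V_{i-1}+\eps_i\sqrt{D_{i-1}-D_i}\bigr)^2+\eps_i^2D_i .
\]
By induction and the triangle inequality in the plane,
\[
V_d\le\sum_{i=1}^d\eps_i\sqrt{D_{i-1}-D_i}
+\Biggl(\sum_{i=1}^d\eps_i^2D_i\Biggr)^{1/2}.
\]
Put $U=\sum_i\eps_i^2\sqrt{D_{i-1}}$. The second term is at most $\sqrt U$,
because $D_i\le\sqrt{D_{i-1}}$. The first is at most $\sqrt{2U}$ by the
Cauchy--Schwarz inequality, because
$\sum_i(D_{i-1}-D_i)/\sqrt{D_{i-1}}\le\int_0^1x^{-1/2}\,dx=2$. This proves
\eqref{drift}.
\end{proof}

\subsection{Proof of Theorem~\ref{T:main}}

\emph{Step 1: an error curve.} We join the points $\res_m-\rhat(\lambda_m)$, the
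first of which is $0$, by a piecewise linear curve $e$. The passage from $m$ to
$m+1$ has two parts.

In the first part, the residual moves along the segment from $\res_m$ to
$\res_{m+1}$ while $\rhat(\lambda_m)$ is held fixed. Here $-e'$ is a positive
multiple of $a_m$, and
\[
a_m^Te\ge(1-\nu)\rho_m-a_m^T\rhat(\lambda_m)
\ge(1-\nu)\lambda_m-a_m^T\rhat(\lambda_m)\ge-\eps_{a_m},
\]
where
\begin{equation}\label{tolerance}
\eps_a=\max_{0\le\lambda\le\mu_0}\bigl\{a^T\rhat(\lambda)-(1-\nu)\lambda\bigr\}.
\end{equation}
We have $\eps_a\ge0$, since $\X^T\rhat(0)=0$ by Lemma~\ref{L:path}.

In the second part, $e=\res_{m+1}-\rhat(\lambda)$ and $\lambda$ decreases from
$\lambda_m$ to $\lambda_{m+1}$. This part is present only if
$\lambda_{m+1}<\lambda_m$, and then $\rho_{m+1}=\lambda_{m+1}$. In stage $k$, the
vector $-e'=-z_k$ is a nonnegative combination of the directions $-a$ with
$a\in\cA_k$. These satisfy
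\begin{equation}\label{second.part}
(-a)^Te=\lambda-a^T\res_{m+1}\ge\lambda-\rho_{m+1}\ge0 .
\end{equation}
Thus Lemma~\ref{L:drift} applies with the tolerances \eqref{tolerance}. To prove
\eqref{path.bound} and the last sentence of the theorem, it suffices to show that
$\sup\|e\|\le\Gamma\nu\|\y\|$.

\medskip
\emph{Step 2: the square-root bound.} At the start of a first part,
$a_m^Te\ge\rho_m-\lambda_m\ge0$, so $\|e\|^2$ grows by at most $\nu^2\rho_m^2$
along it. Along a second part it does not grow, by \eqref{second.part}. Hence
\eqref{basic} gives
\[
\sup\|e\|^2\le\nu^2\sum_m\rho_m^2\le\nu\|\y\|^2 .
\]
If $\nu>1/2$, then $\Gamma=\nu^{-1/2}$ and this is all that is needed. In Steps 3
and 4 we assume $\nu\le1/2$.

\medskip
\emph{Step 3: an energy inequality for the tolerances.} Suppose that $\eps_a>0$,
and let the maximum in \eqref{tolerance} be attained at $\mu$. Then $\mu>0$. Put
$c=a^T\rhat(\mu)\le\mu$. Since $2\nu\le1$ and $a^T\rhat(\mu/2)\le\mu/2$,
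\[
\eps_a=\nu\mu-(\mu-c)\le2\nu(c-\mu/2)
\le2\nu\int_{\mu/2}^{\mu}a^Tz(\lambda)\,d\lambda .
\]
By the Cauchy--Schwarz inequality, every $a\in\cD$ therefore satisfies
\[
\eps_a^2\le4(\log2)\nu^2\int_0^{\mu_0}\lambda\,(a^Tz(\lambda))^2\,d\lambda .
\]
Fix an independent sequence $b_1,\ldots,b_d$ in $\cD$. Let $\Lambda_i$ be the
largest eigenvalue of $\sum_{l\le i}b_lb_l^T$, with $\Lambda_0=0$. Summing the
last inequality and using \eqref{energy}, we obtain
\begin{equation}\label{bessel}
x_i:=\frac1\theta\sum_{l\le i}\eps_{b_l}^2\le\Lambda_i,
\qquad\mbox{where }\theta=2(\log2)\nu^2\|\y\|^2 .
\end{equation}

\emph{Step 4: the determinant bound.} Let $\phi(x)=1$ for $x\le1$ and
$\phi(x)=x\exp(1-x)$ for $x\ge1$. This function is nonincreasing. The Gram matrix
of $b_1,\ldots,b_i$ has trace $i$ and largest eigenvalue $\Lambda_i$. Applying
$x\le\exp(x-1)$ to its other eigenvalues gives $D_i\le\phi(\Lambda_i)$, which also
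holds for $i=0$. Since $\Lambda_i\le\Lambda_{i-1}+1$, \eqref{bessel} yields
$D_{i-1}\le\phi(x_i-1)$. Consequently
\[
\sum_{i=1}^d\eps_{b_i}^2\sqrt{D_{i-1}}
\le\theta\sum_{i=1}^d(x_i-x_{i-1})\sqrt{\phi(x_i-1)}
\le\theta\int_0^\infty\sqrt{\phi(x-1)}\,dx\le\theta\,(2+\sqrt{12}).
\]
The last inequality is Cauchy--Schwarz, using $\int_1^\infty\exp((1-x)/2)\,dx=2$
and $\int_1^\infty x\exp((1-x)/2)\,dx=6$. Now $D_d\ge\Delta$, and
$(1+\sqrt2)\{2(\log2)(2+\sqrt{12})\}^{1/2}<7$. Lemma~\ref{L:drift} therefore gives
$\sup\|e\|\le7\nu\|\y\|/\sqrt\Delta$. With Step 2, this proves
\eqref{path.bound}.

\medskip
\emph{Step 5: the average of $\rho_i^2/\lambda_i^2$.} The case $m=0$ of
\eqref{count.bound} is trivial, so let $m\ge1$. Divide $\{0,\ldots,m-1\}$ into
maximal intervals on which $\lambda_i$ is constant. If $J$ is one of them and $j$
is its first index, then $\lambda_i=\rho_j$ on $J$. We compare with the earlier
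iterate $\res_j$, a device familiar from the analysis of subgradient methods
\citep{SZ}. Since $a_i^T\res_j\le\rho_j$,
\[
\|\res_{i+1}-\res_j\|^2-\|\res_i-\res_j\|^2
\le2\nu\rho_i\rho_j-\nu(2-\nu)\rho_i^2 .
\]
The left sides have a nonnegative sum over $J$. Hence
\[
(1-\nu/2)\sum_{i\in J}\rho_i^2\le\rho_j\sum_{i\in J}\rho_i
\le\rho_j\Biggl(|J|\sum_{i\in J}\rho_i^2\Biggr)^{1/2}.
\]
Thus $\sum_{i\in J}\rho_i^2/\lambda_i^2\le|J|(1-\nu/2)^{-2}$. Adding over $J$ and
recalling that $\rho_i\ge\lambda_i$, we get
\begin{equation}\label{average}
m\le\sum_{i<m}\frac{\rho_i^2}{\lambda_i^2}\le\frac{m}{(1-\nu/2)^2}.
\end{equation}

\emph{Step 6: the count.} Put $Y=\|\y\|^2/\lambda_m^2$ and
\[
B=\sum_{i<m}\frac{\|\res_i\|^2-\|\res_{i+1}\|^2}{2\lambda_i^2},\quad
\hat B=\sum_{i<m}\frac{\|\rhat(\lambda_i)\|^2-\|\rhat(\lambda_{i+1})\|^2}
{2\lambda_i^2},\quad
T=\int_{\lambda_m}^{\mu_0}\frac{q(\lambda)}{\lambda}\,d\lambda .
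\]
By \eqref{basic} and \eqref{energy}, both $B$ and $T$ are at most $Y/2$. We make
three comparisons.

First, \eqref{basic} and \eqref{average} give
$(1-\nu/2)B\le\nu m\le B/(1-\nu/2)$. So $|\nu m-B|\le\nu Y/2$.

Second, let $g_i=\|\res_i\|^2-\|\rhat(\lambda_i)\|^2$. Both norms are at most
$\|\y\|$, so $|g_i|\le2\Gamma\nu\|\y\|^2$ by \eqref{path.bound}. As $g_0=0$,
summation by parts gives
\[
2(B-\hat B)=\sum_{i=1}^{m-1}g_i(\lambda_i^{-2}-\lambda_{i-1}^{-2})
-g_m\lambda_{m-1}^{-2}.
\]
The levels are nonincreasing, so $|B-\hat B|\le2\Gamma\nu Y$.

Third, by \eqref{energy} the $i$th term of $\hat B$ is
$\int_{\lambda_{i+1}}^{\lambda_i}(\lambda/\lambda_i)^2q(\lambda)\lambda^{-1}\,d\lambda$.
By \eqref{basic}, $\lambda_{i+1}\ge(1-\nu)\lambda_i$, and thus
$(1-\nu)^2T\le\hat B\le T$. Also $M(\lambda_m)=T/\omega$, where
$\omega=-\log(1-\nu)$ lies between $\nu$ and $\nu/(1-\nu)$. Hence
$(1-\nu)T\le\nu M(\lambda_m)\le T$, and
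$|\hat B-\nu M(\lambda_m)|\le2\nu T\le\nu Y$.

Together these give $|m-M(\lambda_m)|\le(2\Gamma+3/2)Y$. Since $\Gamma\ge1$,
\eqref{count.bound} follows.\qed

\begin{proof}[Proof of Remarks~\ref{R:local} and~\ref{R:FS}]
Up to step $m$, the curve $e$ moves only along the columns in use, so
Lemma~\ref{L:drift} can be applied to those columns and their negatives. Under the
stated correlation bound, their Gram matrix has eigenvalues $1+\tau_i$ with
$|\tau_i|\le1/2$, $\sum\tau_i=0$ and $\sum\tau_i^2\le1/4$. From
$\log(1+\tau_i)\ge\tau_i-\tau_i^2$ we get $\Delta\ge\exp(-1/4)$, and
$7\exp(1/8)<8$.

For $\mathrm{FS}_\eps$, the first part in Step 1 satisfies
$a_m^Te\ge\rho_m-\eps-\lambda_m\ge-\eps$, and the second part is unchanged. Apply
Lemma~\ref{L:drift} with every tolerance equal to $\eps$.
\end{proof}

\subsection{Proofs of Theorems~\ref{T:entry} and~\ref{T:cycle}}

Let $E=7\nu\|\y\|/\sqrt\Delta$, which is $O(\nu)$ for fixed data. By
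\eqref{path.bound} and Lemma~\ref{L:path},
\begin{equation}\label{near.tie}
\lambda_m\le\rho_m\le a_m^T\rhat(\lambda_m)+E\le\lambda_m+E .
\end{equation}
On any range of levels bounded away from zero, $M$ has Lipschitz constant
$O(1/\nu)$ and the right side of \eqref{count.bound} is $O(1)$.

\begin{proof}[Proof of Theorem~\ref{T:entry}]
By the last observation, it suffices to show that $S<\infty$ and
$\lambda_S=\mu_k+O(\nu)$.

Remove $\pm a$ from $\cD$, and let $\tilde\res(\lambda)$ be the residual path of
the reduced design. Its minor $\Delta$ is no smaller than the original one. None
of $\cT_1,\ldots,\cT_k$ contains $\pm a$, so the first $k-1$ stages and the vector
$z_k$ are unchanged. Every maximizer in \eqref{knot} lies in
$\cT_{k+1}\setminus\cA_k=\{a\}$. Hence $\kappa=1-a^Tz_k$ is positive, and stage
$k$ of the reduced path continues to a knot $\tilde\mu<\mu_k$, with
\[
a^T\tilde\res(\lambda)=\lambda+\kappa(\mu_k-\lambda),
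\qquad\tilde\mu\le\lambda\le\mu_k .
\]
Let $m$ be the first index with $\lambda_m<\mu_k-E/\kappa$. For small $\nu$ it
exists, and
\[
\rho_m=\lambda_m\ge(1-\nu)(\mu_k-E/\kappa)\ge\tilde\mu .
\]
Suppose that $m<S$. Then the run up to index $m$ is also a run on the reduced
design, with the same $\rho_0,\ldots,\rho_m$. Theorem~\ref{T:main} for that design
gives
\[
\rho_m\ge a^T\res_m\ge\lambda_m+\kappa(\mu_k-\lambda_m)-E>\lambda_m,
\]
a contradiction. Therefore $S\le m$, and $\lambda_S\ge\lambda_m\ge\mu_k-O(\nu)$.

In the other direction, $\lambda-|a^T\rhat(\lambda)|$ is continuous, piecewise
linear and positive on $(\mu_k,\mu_0]$. It is thus at least
$\kappa'(\lambda-\mu_k)$ there, for some $\kappa'>0$. Applying \eqref{near.tie} at
index $S$ gives $\lambda_S\le\mu_k+E/\kappa'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:cycle}]
All implied constants depend only on $\X$, $\y$ and $\lambda_*$. For
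$a\notin\cA_k$, the gap $\lambda-a^T\rhat(\lambda)$ is affine, nonnegative and not
identically zero on $[\mu_k,\mu_{k-1}]$. By \eqref{near.tie}, such a direction can
be selected at $m\in I$ only if $\lambda_m$ is within $O(\nu)$ of an endpoint of
this interval. By \eqref{count.bound}, only $O(1)$ indices of $I$ have such
levels, and they lie at the two ends of $I$. Discard them, and then discard the
last remaining index. If nothing is left, there is nothing to prove.

Otherwise let $j$ be the first remaining index and $l$ any remaining index. By
\eqref{path.bound},
\[
\nu\sum_{m=j}^l\rho_ma_m=\F_{l+1}-\F_j
=(\lambda_j-\lambda_{l+1})q_ku_k+O(\nu).
\]
All these $a_m$ belong to the independent set $\cA_k$. Comparing coefficients
gives, for each $a\in\cA_k$,
\[
\nu\sum_{m=j}^l\rho_m1\{a_m=a\}=(\lambda_j-\lambda_{l+1})q_kw_a+O(\nu).
\]
Subtract $w_a$ times the sum of these relations over $\cA_k$. With
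$\zeta_m=1\{a_m=a\}-w_a$, the result is $\sum_{m=j}^l\rho_m\zeta_m=O(1)$. The sum
has $O(1/\nu)$ terms by \eqref{count.bound}, and $\rho_m=\lambda_m+O(\nu)$ by
\eqref{near.tie}. Hence $\sum_{m=j}^l\lambda_m\zeta_m=O(1)$, uniformly in $l$. The
weights $1/\lambda_m$ are monotone and at most $1/\lambda_*$, so summation by
parts gives $\sum_{m=j}^l\zeta_m=O(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{T:sharp}}

We use the notation of Section~\ref{S:example}, together with
$\omega=-\log(1-\nu)\le2\nu$ and
\[
\kappa=\frac{(1-\alpha)(1+h)}2,\qquad
\xi=\frac{(1-\alpha)(1-h)}{2\alpha},\qquad \mu=\frac h{1+\xi}.
\]
Then $0<\kappa<1$, $(1-\kappa)\mu=\alpha h$ and $t^2=2\alpha/(2-\alpha)\le2/3$.
Since $1-h=\nu/(1+h)$ and $\nu\le\alpha\le1/2$, we have
$\nu/(8\alpha)\le\xi\le1/(2+2h)$. As $h^2\ge1/2$, it follows that
\begin{equation}\label{xi.bounds}
\log(1+\xi)\ge\frac\xi{1+\xi}\ge\frac\nu{9\alpha},\qquad \mu>\frac12 .
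\end{equation}

\emph{Part} (a). Take the data \eqref{example} with $\alpha=\max\{\nu,\delta\}$.
Then $\det(\X^T\X)=2\sigma^2\ge\delta$ and $\Gamma_0=\alpha^{-1/2}$. Direct
calculation gives
\[
z=\frac{\X_1+\X_2+\X_3+\X_4}{2-\alpha},\qquad
\X_j^Tz=1\quad(1\le j\le4),\qquad \|\y\|^2\le\|z\|^2=2+t^2\le\frac83 .
\]
Hence the first stage has $z_1=\X_1$ and ends at $\mu_1=h$, where $\rhat(h)=hz$.
The second has $z_2=z$ and $q_2=2+t^2$, and it ends at $0$. In particular, the
whole path $\Fhat$ is orthogonal to $t\X_2-v$.

As long as \boost{} has selected only $\X_1$ and $\X_2$, their
gradient-correlations after $i$ steps are $h^i$ and $h^{i+1}$ in some order. Those
of $\X_3$ and $\X_4$ are both
\[
\kappa h^i+\alpha h=\mu+\kappa(h^i-\mu).
\]
This is positive, and it is less than $h^i$ when $h^i>\mu$. So only $\X_1$ and
$\X_2$ are selected before the first index $m$ with $h^m\le\mu$. By
\eqref{xi.bounds}, $m\ge2\log(1+\xi)/\omega\ge1/(9\alpha)$. The coefficient of
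$\X_2$ in $\F_m$ is $h-\X_2^T\res_m\ge h-\mu\ge h\nu/(9\alpha)$. Since
$t^2/(1+t^2)=2\alpha/(2+\alpha)\ge4\alpha/5$, every $\lambda$ satisfies
\[
\frac{\|\F_m-\Fhat(\lambda)\|}{\|\y\|}
\ge\frac{(t\X_2-v)^T\F_m}{\sqrt{1+t^2}\,\|\y\|}
\ge\Bigl(\frac{4\alpha}5\cdot\frac12\cdot\frac38\Bigr)^{1/2}\frac{\nu}{9\alpha}
\ge\frac{\nu}{24\sqrt\alpha}.
\]

\emph{Part} (b). Now let $\alpha=\max\{\nu,2\delta\}$, so that
$\Gamma_0\le\sqrt{2/\alpha}$.

If $\alpha>1/3000$, then $\Gamma_0<78$. Take $2N$ centered orthonormal columns and
let $\y$ be their sum. For $m=2N-1$ we have $\lambda_m=1$, $M(\lambda_m)=0$ and
$\|\y\|^2=2N$, and the assertion holds.

Assume then that $\alpha\le1/3000$. Enlarge \eqref{example} as follows. Take a
further centered unit vector $v''$, orthogonal to $\X_1,\X_2,v,v'$. Put
$\X_5=(v+v'')/\sqrt2$, and add $(\sqrt2\gamma-ht)v''$ to $\y$, where
\[
\gamma=\mu+t(h-\mu)/\sqrt2=\mu(1+t\xi/\sqrt2)\in(\mu,h).
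\]
Then $\X_5^T\y=\gamma$ and $1\le\|\y\|^2\le5$, and the five columns have Gram
determinant $\sigma^2\ge\delta$. Along the first stage the gradient-correlation of
$\X_5$ is $\gamma$, and along the second it is $\mu+t(\lambda-\mu)/\sqrt2$. These
two stages are therefore as before, except that the second ends at $\mu_2=\mu$.

Next replace the response by $\sqrt N\y$, and each $\X_j$ by a block of $N$
columns
\[
\X_{j,l}=N^{-1/2}\X_j+f_{j,l},\qquad l=1,\ldots,N .
\]
Here the $f_{j,l}$ are centered and orthogonal to all earlier vectors, those from
different blocks are orthogonal, and $f_{j,l}^Tf_{j,l'}=1\{l=l'\}-1/N$. Such
vectors exist when $n$ is large enough. Each block is orthonormal and sums to
$\sqrt N\X_j$. If $R$ is the old Gram matrix, the new one is
$I+(R-I)\otimes\one\one^T/N$, which has the same determinant. The first two stages
of the path are multiplied by $\sqrt N$. They keep their knots, and now $q_1=N$ and
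$q_2=N(2+t^2)$. Thus
\begin{equation}\label{M.example}
M(\mu)=\frac N\omega\Bigl[\log\frac1h+(2+t^2)\log\frac h\mu\Bigr].
\end{equation}

The $3N$ columns in blocks 1, 2 and 5 are orthonormal. Suppose that only they have
been selected so far. Each selection has then multiplied one of their
gradient-correlations by $h^2$ and left the others unchanged. Let $c$ and $\bar c$
be the maximum and the mean of the gradient-correlations in blocks 1 and 2. Those
in block 1 are even powers of $h$ and those in block 2 are odd powers, so
$\bar c\le(1+h)c/2$. Let $\bar\beta\in[0,1]$ be the mean coefficient in block 5.
Every column in blocks 3 and 4 has gradient-correlation
\[
(1-\alpha)\bar c+\alpha h-\sigma\bar\beta/\sqrt2,
\]
which lies between $-1/2>-\mu$ and $\mu+\kappa(c-\mu)$. It follows by induction
that only blocks 1, 2 and 5 are selected for as long as one of their
gradient-correlations exceeds $\mu$. This lasts for
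\[
m^*\ge\frac N\omega\Bigl[\log\frac1\mu+\log\frac h\mu+\log\frac\gamma\mu\Bigr]
\]
steps.

Take $m=m^*-1$. Then $1/2<\mu<\lambda_m\le1$, so for the enlarged data
$\|\y\|^2/\lambda_m^2$ lies in $[N,20N]$. Since $M$ is decreasing,
\eqref{M.example} and the concavity of the logarithm give
\begin{align*}
m-M(\lambda_m)
&\ge\frac N\omega\Bigl[\log\Bigl(1+\frac{t\xi}{\sqrt2}\Bigr)
-t^2\log(1+\xi)\Bigr]-1\\
&\ge\frac N\omega\Bigl(\frac t{\sqrt2}-t^2\Bigr)\log(1+\xi)-1 .
\end{align*}
Here $\sqrt\alpha\le t\le0.02$, so $t/\sqrt2-t^2\ge2\sqrt\alpha/3$. Using
\eqref{xi.bounds}, $\omega\le2\nu$ and $54\sqrt\alpha<1$, we conclude that
\[
m-M(\lambda_m)\ge\frac N{27\sqrt\alpha}-1\ge\frac N{54\sqrt\alpha}
\ge\frac{\Gamma_0}{1080\sqrt2}\,\frac{\|\y\|^2}{\lambda_m^2}.
\]
Since $1080\sqrt2<1600$, the proof is complete.\qed

\begin{thebibliography}{99}

\bibitem[Block and Levin(1970)]{BL}
Block, H. D. and Levin, S. A. (1970). On the boundedness of an iterative procedure
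for solving a system of linear inequalities. \emph{Proc. Amer. Math. Soc.}
\textbf{26} 229--235.

\bibitem[B\"uhlmann(2006)]{Buhlmann}
B\"uhlmann, P. (2006). Boosting for high-dimensional linear models.
\emph{Ann. Statist.} \textbf{34} 559--583.

\bibitem[Donchev(2002)]{Donchev}
Donchev, T. (2002). Euler approximation of nonconvex discontinuous differential
inclusions. \emph{An. \c{S}t. Univ. Ovidius Constan\c{t}a} \textbf{10} 73--86.

\bibitem[Efron et~al.(2004)]{Efron}
Efron, B., Hastie, T., Johnstone, I. and Tibshirani, R. (2004). Least angle
regression. \emph{Ann. Statist.} \textbf{32} 407--499.

\bibitem[Ehrlinger and Ishwaran(2012)]{EI}
Ehrlinger, J. and Ishwaran, H. (2012). Characterizing $L_2$Boosting.
\emph{Ann. Statist.} \textbf{40} 1074--1101.

\bibitem[Freund et~al.(2017)]{FGM}
Freund, R. M., Grigas, P. and Mazumder, R. (2017). A new perspective on boosting
in linear regression via subgradient optimization and relatives.
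\emph{Ann. Statist.} \textbf{45} 2328--2364.

\bibitem[Friedman(2001)]{Friedman}
Friedman, J. H. (2001). Greedy function approximation: A gradient boosting
machine. \emph{Ann. Statist.} \textbf{29} 1189--1232.

\bibitem[Harks(2026)]{Harks}
Harks, T. (2026). Polyhedral invariance and quantitative bounds for robust greedy
dynamics. arXiv:2609.18342.

\bibitem[Hastie et~al.(2007)]{HTTW}
Hastie, T., Taylor, J., Tibshirani, R. and Walther, G. (2007). Forward stagewise
regression and the monotone lasso. \emph{Electron. J. Stat.} \textbf{1} 1--29.

\bibitem[Krej\v{c}\'{\i}(1996)]{Krejci}
Krej\v{c}\'{\i}, P. (1996). \emph{Hysteresis, Convexity and Dissipation in
Hyperbolic Equations}. Gakk\=otosho, Tokyo.

\bibitem[Krej\v{c}\'{\i} and Vladimirov(2001)]{KV}
Krej\v{c}\'{\i}, P. and Vladimirov, A. (2001). Lipschitz continuity of polyhedral
Skorokhod maps. \emph{Z. Anal. Anwend.} \textbf{20} 817--844.

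\bibitem[Mallat and Zhang(1993)]{MZ}
Mallat, S. and Zhang, Z. (1993). Matching pursuits with time-frequency
dictionaries. \emph{IEEE Trans. Signal Process.} \textbf{41} 3397--3415.

\bibitem[Moreau(1977)]{Moreau}
Moreau, J. J. (1977). Evolution problem associated with a moving convex set in a
Hilbert space. \emph{J. Differential Equations} \textbf{26} 347--374.

\bibitem[Schulte and R\"ugamer(2025)]{SR}
Schulte, R. and R\"ugamer, D. (2025). Additive model boosting: New insights and
path(ologie)s. In \emph{Proc. AISTATS 2025}. arXiv:2503.05538.

\bibitem[Shamir and Zhang(2013)]{SZ}
Shamir, O. and Zhang, T. (2013). Stochastic gradient descent for non-smooth
optimization: Convergence results and optimal averaging schemes. In
\emph{Proc. ICML 2013}.

\bibitem[Sharifnassab et~al.(2018a)]{STGa}
Sharifnassab, A., Tsitsiklis, J. N. and Golestani, S. J. (2018a). Sensitivity to
cumulative perturbations for a class of piecewise constant hybrid systems.
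arXiv:1807.08139.

\bibitem[Sharifnassab et~al.(2018b)]{STGb}
Sharifnassab, A., Tsitsiklis, J. N. and Golestani, S. J. (2018b). Fluctuation
bounds for the Max-Weight policy, with applications to state space collapse.
arXiv:1810.09180.

\bibitem[Su et~al.(2026)]{SLL}
Su, Y., Li, J. and Liu, Y. (2026). When does $\ell_2$-boosting overfit benignly?
High-dimensional risk asymptotics and the $\ell_1$ implicit bias.
arXiv:2605.06314.

\end{thebibliography}
\end{document}
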